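# Solution sets that force strong convergence of parallel Mann iterations and alternating projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hieu proved that a parallel Mann method for variational inequalities and quasi $\phi$-nonexpansive mappings converges strongly if the solution set $F$ has an interior point. We determine all the sets $F$ that force strong convergence. In a uniformly smooth and 2-uniformly convex Banach space, the method with weights $\alpha_n$ converges strongly for every problem with solution set $F$ if and only if the algebraic affine hull of $F$ is the whole space, or it has finite codimension and $\sum\alpha_n=\infty$. In a Hilbert space, every closed convex set of infinite codimension is the intersection of two closed convex sets whose alternating projections fail to converge in norm. This identifies all possible solution sets of counterexamples of the Baillon, Güler and Hundal types, and gives the optimal form of Moreau's theorem on nonexpansive iterations.

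## 1. Introduction

Let $E$ be a real, uniformly smooth and 2-uniformly convex Banach space, and let $C\subset E$ be closed and convex. Given mappings $A_i:C\to E^*$ and $S_j:C\to C$, one seeks a point of
$$F=\Big(\bigcap_{i=1}^M VI(A_i,C)\Big)\cap\Big(\bigcap_{j=1}^N F(S_j)\Big).\tag{1.1}$$
Here $F(S)$ is the fixed point set of $S$, and $VI(A,C)=\{u\in C:\langle v-u,Au\rangle\ge0\ \forall v\in C\}$.

Iterations of Mann type need not converge in norm, so they are often combined with a hybrid projection step. A classical result shows that a large solution set can make this step unnecessary.

**Theorem 1.1** (Raik [23], Moreau [21]). *Let $F$ be a subset of a Hilbert space with nonempty interior. If $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $u\in F$ and all $n$, then $\{x_n\}$ converges strongly. In particular, the iterates of a nonexpansive mapping converge strongly if its fixed point set has an interior point.*

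Kirk and Sims [16] obtained Banach space versions for nonexpansive mappings, and Matsushita and Takahashi [19] treated the Mann iteration of a relatively nonexpansive mapping. Anh and Hieu [2, Section 4] then introduced the following parallel method, whose notation is recalled in Section 2:
$$
\left\{
\begin{array}{l}
x_0\in C,\\
y_n^i=\Pi_CJ^{-1}(Jx_n-\lambda_nA_ix_n),\quad i=1,\dots,M,\\
i_n\in\arg\max_i\|y_n^i-x_n\|,\quad \bar y_n=y_n^{i_n},\\
z_n^j=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JS_j\bar y_n\big),\quad j=1,\dots,N,\\
j_n\in\arg\max_j\|z_n^j-x_n\|,\quad \bar z_n=z_n^{j_n},\\
x_{n+1}=\Pi_C\bar z_n .
\end{array}\right.\tag{1.2}
$$

**Theorem 1.2** [2, Theorem 4.1]. *Let the $S_j$ be closed and quasi $\phi$-nonexpansive. Let the $A_i$ be $\nu$-inverse strongly monotone, with $\|A_iy\|\le\|A_iy-A_iu\|$ for $y\in C$ and $u\in VI(A_i,C)$. Suppose that $\alpha_n\in[0,1]$, $\alpha_n\to0$, and that $\lambda_n$ stays in a compact subset of $(0,\nu c^2/2)$, where $1/c$ is the 2-uniform convexity constant of $E$. If $\operatorname{int}F\ne\emptyset$, then $\{x_n\}$ converges strongly to a point of $F$.*

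The interior hypothesis concerns only the set $F$. We therefore ask: *for exactly which closed convex sets $F$ does (1.2) converge strongly, whatever problem has $F$ as its solution set?*

The closest positive results known to us are in Hilbert spaces. Theorem 1.1 extends to quasi-Fejér sequences [11]. A dense affine hull gives weak convergence, for instance when $F=\ell^2_+$ [3, Corollary 2.6 and Remark 2.7]. Target sets of codimension one were studied in [7]. Recently, Arakcheev and Bauschke [4, Corollary 4.7] proved that the projections of a Fejér* monotone sequence onto the closed affine hull of $F$ converge strongly if $F$ has nonempty relative interior. The strong convergence results of [2, 4, 23] rest on a bound for the length of the trajectory. No such bound holds for $F=\ell^2_+$ (Example 6.2).

On the negative side, strong convergence can fail for averaged nonexpansive mappings (Genel and Lindenstrauss [13]), convex gradient flows (Baillon [5]), the proximal point method (Güler [14]) and alternating projections (Hundal [15]). Hundal's example was simplified and extended in [8, 17, 18], and most recently by Bauschke and Tung [9]. In these constructions the solution set is not prescribed. In [9, 15] it is a single point.

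Our answer depends on one algebraic quantity. Put
$$L=\operatorname{span}(F-F),\qquad \operatorname{codim}F=\dim(E/L),$$
where **no closure is taken**. We prove that (1.2) converges strongly for all problems with solution set $F$ if and only if
$$\operatorname{codim}F=0,\qquad\text{or}\qquad \operatorname{codim}F<\infty\ \text{ and }\ \sum_n\alpha_n=\infty.\tag{1.3}$$
In a Hilbert space, we prove that finite codimension is also the exact condition for alternating projections, unrestricted products of projections, the gradient method, the gradient flow and the proximal point method.

Section 2 contains the notation and four lemmas. Sufficiency of (1.3) is proved in Section 3, where the Orlicz–Pettis theorem replaces the length estimate. Necessity is proved in Section 4. Section 5 treats Hilbert spaces, and Section 6 gives examples.

## 2. Preliminaries

The following facts are standard; see [1, 24] and [2, Section 2]. The space $E$ is reflexive. The normalized duality mapping $J:E\to E^*$ is a bijection, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
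$$V(u,\xi)=\|u\|^2-2\langle u,\xi\rangle+\|\xi\|^2,\qquad \phi(u,x)=V(u,Jx).$$
The function $V(u,\cdot)$ is strictly convex and coercive, with gradient $2(J^{-1}\xi-u)$. There is $\mu>0$ such that, for all $u,x,y\in E$,
$$\phi(x,y)\ge\mu\|x-y\|^2,\tag{2.1}$$
$$\phi(u,x)=\phi(u,y)+\phi(y,x)+2\langle u-y,Jy-Jx\rangle.\tag{2.2}$$
With $c$ as in Theorem 1.2, one may take $\mu=c^2/2$.

The generalized projection $z=\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$. It satisfies
$$\langle v-z,Jx-Jz\rangle\le0,\qquad \phi(v,z)+\phi(z,x)\le\phi(v,x)\qquad(v\in C).\tag{2.3}$$
By (2.1) and (2.3), $\mu\|\Pi_Cx-\Pi_Cy\|\le\|Jx-Jy\|$. Hence $\Pi_C$ is continuous.

**Definition 2.1.** A mapping $S:C\to C$ is *closed* if its graph is norm closed. It is *quasi $\phi$-nonexpansive* if $F(S)\neq\emptyset$ and $\phi(u,Sx)\le\phi(u,x)$ for all $u\in F(S)$ and $x\in C$. A mapping $A:C\to E^*$ is *$\nu$-inverse strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in C$.

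Fix $\nu>0$. We call problem (1.1) *admissible* if the $S_j$ are closed and quasi $\phi$-nonexpansive, the $A_i$ are $\nu$-inverse strongly monotone, and $F\ne\emptyset$. Its solution set is then closed and convex [2]. The parameters of (1.2) are always assumed to satisfy
$$0\le\alpha_n\le\bar\alpha<1,\qquad 0<\underline\lambda\le\lambda_n\le\bar\lambda<2\nu\mu.\tag{2.4}$$
The parameters in Theorem 1.2 satisfy (2.4) from some index on.

The first lemma is the Orlicz–Pettis theorem combined with weak sequential completeness.

**Lemma 2.1** [12, Chapters IV and V]. *Let $Y$ be a reflexive Banach space and $d_n\in Y$. If $\sum_n|\langle d_n,f\rangle|<\infty$ for every $f\in Y^*$, then $\sum_nd_n$ converges in norm.*

Estimates of the next kind are known; see, for example, [22]. They make the extra condition on $\|A_iy\|$ in Theorem 1.2 unnecessary.

**Lemma 2.2.** *Let $A$ be $\nu$-inverse strongly monotone, $u\in VI(A,C)$, $x\in C$, $\lambda>0$, and $y=\Pi_CJ^{-1}(Jx-\lambda Ax)$. Then*
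$$\phi(u,y)\le\phi(u,x)-\Big(\mu-\frac{\lambda}{2\nu}\Big)\|x-y\|^2 .$$

*Proof.* By (2.3), $\langle u-y,Jy-Jx\rangle\ge\lambda\langle y-u,Ax\rangle$. Since $\langle y-u,Au\rangle\ge0$,
$$\langle y-u,Ax\rangle\ge\nu\|Ax-Au\|^2-\|x-y\|\,\|Ax-Au\|\ge-\frac{\|x-y\|^2}{4\nu}.$$
Now apply (2.2) and (2.1). ∎

From now on $F\subset E$ is nonempty, closed and convex, and $p\in F$ is fixed. We write
$$\sigma(b)=\sup_{u\in F}\langle u-p,b\rangle\in[0,\infty]\qquad(b\in E^*).$$

**Lemma 2.3.**

(i) *If $\operatorname{codim}F<\infty$, then $L$ is closed.*

(ii) *Let $\operatorname{codim}F=\infty$, let $G\subset E$ be a finite-dimensional subspace, and let $\varepsilon>0$. Then there is a unit vector $e\in E^*$ that vanishes on $G$ and satisfies*
$$|\langle u-p,e\rangle|\le\varepsilon(1+\|u-p\|)\qquad(u\in F).$$

*Proof.* Let $F_1=\{u\in F:\|u-p\|\le1\}$ and $B=F_1-F_1$. The set $B$ is convex, symmetric and weakly compact. It contains $(u-p)/(1+\|u-p\|)$ for every $u\in F$. Hence $L=\bigcup_n nB$.

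(i) Let $G$ be an algebraic complement of $L$, with closed unit ball $B_G$. The set $B+B_G$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighborhood of $0$. The projection onto $G$ along $L$ maps it into $B_G$. This projection is therefore continuous, and its kernel $L$ is closed.

(ii) The closed convex set $B+G$ lies in the proper subspace $L+G$. So there is $v\notin B+G$ with $\|v\|\le\varepsilon$. Separation gives a unit functional $e$ that is at most $\langle v,e\rangle\le\varepsilon$ on $B+G$. Then $e$ vanishes on $G$, and $|e|\le\varepsilon$ on $B$. ∎

**Lemma 2.4.** *Let $d\in E^*$ and $\eta>0$ satisfy $\langle u-p,d\rangle\le\eta(1+\|u-p\|)$ on $F$. Then there is $b\in E^*$ with $\|b-d\|\le\eta$ and $\sigma(b)\le\eta$.*

*Proof.* The continuous convex function $v\mapsto\eta+\eta\|v\|-\langle v,d\rangle$ is nonnegative on $F-p$. By the Hahn–Banach sandwich theorem, it has a continuous affine minorant $\beta-\langle v,b\rangle$ that is nonnegative on $F-p$. The minorant property gives $\beta\le\eta$ and $\|b-d\|\le\eta$. Nonnegativity gives $\sigma(b)\le\beta$. ∎

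## 3. Convergence analysis

We begin with a statement about sequences.

**Theorem 3.1.** *Let $\{x_n\}\subset E$ satisfy*
$$\sum_n|\phi(u,x_{n+1})-\phi(u,x_n)|<\infty\qquad\text{for every }u\in F.\tag{3.1}$$

(i) *If $L$ is closed, the restrictions $Jx_n|_L$ converge in the norm of $L^*$.*

(ii) *If $\operatorname{codim}F=0$, then $\{x_n\}$ converges strongly.*

(iii) *If $\operatorname{codim}F<\infty$, then $\{x_n\}$ is relatively norm compact.*

*Proof.* For $u,u'\in F$,
$$\phi(u,x_n)-\phi(u',x_n)=\|u\|^2-\|u'\|^2-2\langle u-u',Jx_n\rangle .$$
By (3.1) and linearity, $\sum_n|\langle v,Jx_{n+1}-Jx_n\rangle|<\infty$ for every $v\in L$. If $L$ is closed, then $L^*$ is reflexive with dual $L$, and Lemma 2.1 gives (i). Assertion (ii) follows from the continuity of $J^{-1}$.

In case (iii), $L$ is closed by Lemma 2.3, and $L^*=E^*/L^\perp$ with $\dim L^\perp<\infty$. By (i), $Jx_n=\xi_n+\zeta_n$, where $\{\xi_n\}$ converges and $\zeta_n\in L^\perp$. The sequence $\{x_n\}$ is bounded by (3.1) and (2.1), so $\{\zeta_n\}$ is bounded. Hence $\{Jx_n\}$ and $\{x_n\}$ are relatively compact. ∎

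**Remark 3.1.** Condition (3.1) holds if $\phi(u,x_{n+1})\le\phi(u,x_n)+\epsilon_n(u)$ with nonnegative summable errors that may depend on $u$. It therefore covers the quasi-Fejér sequences of [11] and the Fejér* sequences of [4]. For Fejér monotone sequences with respect to a cone in a Hilbert space, (ii) can also be derived from the classical duality between generating and normal cones.

**Theorem 3.2.** *Let (1.1) be admissible and let (2.4) hold. Assume one of the following:*

(a) *$\operatorname{codim}F=0$;*

(b) *$\operatorname{codim}F<\infty$ and $\sum_n\alpha_n=\infty$;*

(c) *$\operatorname{codim}F<\infty$ and $\phi(u,S_jx)+\phi(S_jx,x)\le\phi(u,x)$ for all $u\in F$, $x\in C$ and $j$.*

*Then the sequence generated by (1.2) converges strongly to a point of $F$.*

The inequality in (c) holds for generalized projections and for the resolvents of equilibrium problems used in [2].

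*Proof.* The argument has three steps.

**Step 1.** *The sequence $\{x_n\}$ satisfies (3.1), and $\bar y_n-x_n\to0$.*

Put $s_n=S_{j_n}\bar y_n$. The expression
$$\alpha_n\phi(u,x_n)+(1-\alpha_n)\phi(u,s_n)-\phi(u,\bar z_n)$$
does not depend on $u\in E$. Taking $u=\bar z_n$ shows that it is at least $\mu\alpha_n\|\bar z_n-x_n\|^2$. For $u\in F$, Lemma 2.2 gives
$$\phi(u,s_n)\le\phi(u,\bar y_n)\le\phi(u,x_n)-\kappa\|\bar y_n-x_n\|^2,\qquad \kappa=\mu-\frac{\bar\lambda}{2\nu}>0.$$
Together with (2.3), these estimates yield
$$
\begin{aligned}
\phi(u,x_n)-\phi(u,x_{n+1})\ge{}&\mu\|x_{n+1}-\bar z_n\|^2+\mu\alpha_n\|\bar z_n-x_n\|^2\\
&+(1-\bar\alpha)\kappa\|\bar y_n-x_n\|^2 .
\end{aligned}\tag{3.2}
$$
Thus (3.1) holds, and the three terms on the right are summable.

**Step 2.** *We have $\liminf_n\|\bar z_n-x_n\|=0$.*

In case (a), $\{x_n\}$ converges by Theorem 3.1, and $x_{n+1}-\bar z_n\to0$. In case (b), the claim follows from $\sum\alpha_n\|\bar z_n-x_n\|^2<\infty$. In case (c), we may add $(1-\bar\alpha)\mu\|s_n-\bar y_n\|^2$ to the right side of (3.2). Hence $s_n-x_n\to0$. Uniform continuity of $J$ and $J^{-1}$ on bounded sets then gives $\bar z_n-x_n\to0$.

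**Step 3.** *The sequence converges to a point of $F$.*

By Step 2 and Theorem 3.1(iii), there is a subsequence along which $x_n\to\hat x\in C$ and $\bar z_n-x_n\to0$. All limits in this paragraph are taken along it. By the choice of $i_n$ and $j_n$, we have $y_n^i\to\hat x$ and $z_n^j\to\hat x$ for all $i,j$. Therefore
$$JS_j\bar y_n=Jx_n+\frac{Jz_n^j-Jx_n}{1-\alpha_n}\to J\hat x .$$
Since $\bar y_n\to\hat x$ and $S_j$ is closed, $S_j\hat x=\hat x$. For $v\in C$, (2.3) gives
$$\langle v-y_n^i,A_ix_n\rangle\ge\lambda_n^{-1}\langle v-y_n^i,Jx_n-Jy_n^i\rangle\to0 .$$
The mapping $A_i$ is Lipschitz continuous, so $\hat x\in VI(A_i,C)$.

Thus $\hat x\in F$. By (3.2), $\phi(\hat x,x_n)$ is nonincreasing. A subsequence of it tends to $0$, so $x_n\to\hat x$. ∎

## 4. Divergent iterations with a prescribed solution set

For $C=E$, $M=N=1$ and $A_1=0$, method (1.2) becomes
$$Jx_{n+1}=\alpha_nJx_n+(1-\alpha_n)JSx_n.\tag{4.1}$$
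We shall first construct an orbit and then a mapping that produces it. The next lemma does the second part without creating new fixed points.

**Lemma 4.1.** *Let $Z\subset E\setminus F$ be nonempty and closed in $E$. Let $b:E\to E^*$ be continuous, with $\sigma\circ b$ finite and continuous. Put*
$$g(x)=V(p,Jx-b(x))-V(p,Jx)+2\sigma(b(x)).$$
*Suppose that $b(x)\ne0$ and $g(x)\le0$ for all $x\in Z$. Then there is a continuous quasi $\phi$-nonexpansive mapping $S:E\to E$ with $F(S)=F$ and $JS=J-b$ on $Z$.*

*Proof.* The definition of $V$ gives
$$g(x)=\sup_{u\in F}\big[V(u,Jx-b(x))-\phi(u,x)\big].\tag{4.2}$$
The function $D(x)=\phi(\Pi_Fx,x)$ is continuous, and it is positive outside $F$. Let $d_F$ and $d_Z$ be the distance functions of $F$ and $Z$, and put
$$\theta=\max\Big\{0,\frac{d_F-d_Z}{d_F+d_Z}\Big\}.$$
This continuous function vanishes on a neighborhood of $F$ and equals $1$ exactly on $Z$. Let $g^+=\max\{g,0\}$. Define $\chi=\theta D/(D+g^+)$ outside $F$ and $\chi=0$ on $F$, and set
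$$JSx=\chi(x)\,(Jx-b(x))+(1-\chi(x))\,J\Pi_Fx .$$
Then $S$ is continuous and fixes every point of $F$. For $u\in F$, convexity of $V(u,\cdot)$, (4.2) and (2.3) give
$$\phi(u,Sx)-\phi(u,x)\le\chi(x) g^+(x)-(1-\chi(x))D(x)=-(1-\theta(x))D(x).$$
The right side is nonpositive, and it is negative outside $F\cup Z$. On $Z$ we have $\chi=1$, so $JSx=Jx-b(x)\ne Jx$. Hence $F(S)=F$. ∎

**Theorem 4.1.** *Let $0\le\alpha_n\le\bar\alpha<1$, and suppose that (1.3) fails. Then there are a continuous quasi $\phi$-nonexpansive mapping $S:E\to E$ with $F(S)=F$ and a point $x_0$ such that the sequence (4.1) does not converge strongly.*

*Proof.* For $w\in E^*$ write
$$\Psi(w)=V(p,Jp+w),\qquad X(w)=J^{-1}(Jp+w).$$
The function $\Psi$ is strictly convex and coercive, with minimum $\Psi(0)=0$. Its gradient $2(X(w)-p)$ is bounded and uniformly continuous on bounded sets. Steps 1–3 treat the case $\operatorname{codim}F=\infty$, and Step 4 treats the remaining case.

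**Step 1.** *A curve in $E^*$ that almost annihilates $F-p$.*

Let $\varepsilon_k=1/N_k$, where $N_1,N_2,\dots$ are positive integers with $N_{k+1}\ge2N_k$. They will be fixed in Step 2, and none of the constants below depends on them. By Lemma 2.3(ii), choose unit vectors $e_k\in E^*$ successively so that, with $v_j=J^{-1}e_j$,
$$\langle v_j,e_k\rangle=0\quad(j<k),\qquad |\langle u-p,e_k\rangle|\le\varepsilon_k(1+\|u-p\|)\quad(u\in F).$$
If $d=se_k+s'e_{k+1}$, then $s=\langle v_k,d\rangle$ and $s'=\langle v_{k+1},d\rangle-s\langle v_{k+1},e_k\rangle$. Hence
$$\|d\|\le|s|+|s'|\le3\max\{|\langle v_k,d\rangle|,|\langle v_{k+1},d\rangle|\}\le3\|d\|.\tag{4.3}$$

For $t\in[k,k+1]$ put $\gamma(t)=(k+1-t)e_k+(t-k)e_{k+1}$. This curve is 2-Lipschitz on $[1,\infty)$, and $1/3\le\|\gamma(t)\|\le1$. Define $r(t)>0$ and $\omega(t)=r(t)\gamma(t)$ by
$$\Psi(\omega(t))=1+1/t .$$
Choose $R$ such that $\|w\|\le R$ whenever $\Psi(w)\le2$. Then $r(t)\le3R$. Let $K$ be a Lipschitz constant of $\Psi$ on the ball of radius $3R$. If $r(t')\ge r(t)$, then convexity and $\Psi(0)=0$ give
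$$1+\frac1t+\frac{r(t')-r(t)}{3R}\le\Psi(r(t')\gamma(t))\le1+\frac1{t'}+6KR|t-t'| .$$
Thus $r$ is Lipschitz. Consequently $\omega$ has a Lipschitz constant $c_0$ that depends only on $K$ and $R$.

**Step 2.** *Discretization of the curve.*

Let $1=t_0<t_1<\cdots$ be the points that divide each interval $[k,k+1]$ into $N_k$ equal parts. For $t_n\in[k,k+1)$ put $d_n=\omega(t_n)-\omega(t_{n+1})$. Then $\|d_n\|\le c_0\varepsilon_k$, and (4.3) gives
$$|\langle u-p,d_n\rangle|\le3c_0\varepsilon_k^2(1+\|u-p\|)\qquad(u\in F).$$
Lemma 2.4 provides $b_n\in E^*$ with
$$\|b_n-d_n\|\le3c_0\varepsilon_k^2,\qquad\sigma(b_n)\le3c_0\varepsilon_k^2 .$$
Put $w_n=\omega(t_n)+\sum_{l\ge n}(b_l-d_l)$. Then $w_{n+1}=w_n-b_n$, and
$$\|b_n\|\le4c_0\varepsilon_k,\qquad \|w_n-\omega(t_n)\|\le3c_0\sum_{j\ge k}\varepsilon_j\le6c_0\varepsilon_k .$$

Let $\Lambda=1/(1-\bar\alpha)$ and $c_1=(6+4\Lambda)c_0$. On the ball of radius $R+c_1$, let $c_2$ bound $\|\nabla\Psi\|$, and let $m$ be the modulus of continuity of $\nabla\Psi$. For $0<\tau\le\Lambda$, the point $w_n-\tau b_n$ lies within $c_1\varepsilon_k$ of $\omega(t_n)$. By convexity,
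$$
\begin{aligned}
\frac{\Psi(w_n)-\Psi(w_n-\tau b_n)}{\tau}&\ge\langle\nabla\Psi(w_n-\tau b_n),b_n\rangle\\
&\ge\langle\nabla\Psi(\omega(t_n)),d_n\rangle-c_0\varepsilon_k\,m(c_1\varepsilon_k)-3c_0c_2\varepsilon_k^2 .
\end{aligned}
$$
Convexity also gives
$$\langle\nabla\Psi(\omega(t_n)),d_n\rangle\ge\frac1{t_n}-\frac1{t_{n+1}}\ge\frac{\varepsilon_k}{(k+1)^2}.$$
Since $c_0,c_1,c_2$ and $m$ do not depend on the $N_k$, we may choose the $N_k$ at the outset so that
$$c_0\,m(c_1\varepsilon_k)+3c_0(c_2+2)\varepsilon_k<(k+1)^{-2}.$$
With this choice,
$$\Psi(w_n-\tau b_n)-\Psi(w_n)+2\sigma(\tau b_n)<0\qquad(0<\tau\le\Lambda).\tag{4.4}$$

**Step 3.** *The points $x_n=X(w_n)$ form a divergent orbit of (4.1).*

By (4.4) with $\tau=1$ and the identity (4.2), we have $\phi(u,x_{n+1})<\phi(u,x_n)$ for all $u\in F$. So the $x_n$ are distinct, and none lies in $F$.

Suppose that a subsequence of $\{w_n\}$ converges to some $w$. Then $\omega(t_n)\to w$ along it, so $\langle v_j,w\rangle=0$ for every $j$. By (4.3), $\|\omega(t_n)\|\le3\|\omega(t_n)-w\|\to0$ along the subsequence. This contradicts $\Psi(\omega(t_n))\ge1$. Hence $\{x_n\}$ has no strong cluster point.

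It follows that $Z=\{x_n:n\ge0\}$ is closed. Surround the $x_n$ by pairwise disjoint balls whose radii tend to $0$. This family is locally finite. Let $\beta_n:E\to[0,1]$ be continuous and supported in the $n$-th ball, with $\beta_n(x_n)=1$. Put
$$b(x)=\sum_n\frac{\beta_n(x)}{1-\alpha_n}\,b_n .$$
Both $b$ and $\sigma\circ b=\sum_n\beta_n\sigma(b_n)/(1-\alpha_n)$ are continuous. By (4.4), Lemma 4.1 applies. The resulting mapping satisfies
$$\alpha_nJx_n+(1-\alpha_n)JSx_n=Jx_n-b_n=Jx_{n+1}.$$

**Step 4.** *The case $0<\operatorname{codim}F<\infty$ and $\sum\alpha_n<\infty$.*

By Lemma 2.3(i), there is a unit vector $e\in L^\perp$. Then $\sigma(te)=0$ for all real $t$. Put $\psi(t)=\Psi(te)$. For $t\ne0$ we have $2\langle X(te)-p,e\rangle=\psi'(t)\neq0$, so $X(te)\notin F$. Let $\rho(t)$ be the number of sign opposite to $t$ with $\psi(\rho(t))=\psi(t)$. It depends continuously on $t\neq0$.

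Let $I=\{t:1\le\psi(t)\le2\}$. Let $c_3$ be the length of the interval $\{\psi\le2\}$ multiplied by a Lipschitz constant of $\psi$ on it. Choose $n_0$ with $c_3\sum_{n\ge n_0}\alpha_n\le1$. Starting from the number $s_{n_0}>0$ with $\psi(s_{n_0})=2$, define
$$s_{n+1}=\alpha_ns_n+(1-\alpha_n)\rho(s_n)\qquad(n\ge n_0).$$
By induction, $\psi(s_n)-c_3\alpha_n\le\psi(s_{n+1})\le\psi(s_n)$ and $s_n\in I$ for all $n\ge n_0$. For these $n$,
$$|s_{n+1}-s_n|\ge(1-\bar\alpha)\min_{t\in I}|t|>0,$$
so $\{s_n\}$ diverges. For $n<n_0$, define $s_n=2s_{n+1}/(1+\alpha_n)$ backwards. These numbers exceed $s_{n_0}$, so they lie outside $I$.

Let $Z=\{X(te):t\in I\cup\{s_n:n<n_0\}\}$, a compact set disjoint from $F$. Put $\beta(X(te))=t-\rho(t)$ for $t\in I$, and $\beta(X(s_ne))=s_n/2$ for $n<n_0$. Extend $\beta$ continuously to $E$ by Tietze's theorem. Lemma 4.1 applies to $b=\beta e$, and $x_n=X(s_ne)$ is a divergent orbit of (4.1). ∎

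Theorems 3.2 and 4.1 together answer the question of the Introduction.

**Corollary 4.1.** *Fix a nonempty closed convex set $F\subset E$ and parameters satisfying (2.4). Method (1.2) converges strongly for every admissible problem with solution set $F$ and every starting point if and only if (1.3) holds.*

The mapping $A_1=0$ satisfies the extra condition of Theorem 1.2, and that theorem allows $\alpha_n\equiv0$. So the weakest hypothesis on $F$ that can replace $\operatorname{int}F\ne\emptyset$ there is $\operatorname{aff}F=E$.

## 5. Projections and gradient methods in Hilbert spaces

In a Hilbert space $H$, the divergent orbit can be produced by two metric projections, and one example serves for all relaxation parameters in $[0,1]$. The path along successive quarter circles comes from Hundal [15]; see also [17, 18]. The passage to a symmetric pair of sets and the average of their projections comes from [8].

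The examples in [9, 15] oscillate in one fixed direction throughout. The proof of Theorem 3.1 shows that oscillation is restricted in every direction of $L$, which may be dense. We therefore use a new direction, almost orthogonal to $F$, for each edge of a polygonal path.

**Theorem 5.1.** *Let $F\subset H$ be nonempty, closed and convex, with $\operatorname{codim}F=\infty$. There are closed convex sets $C_+,C_-$ with $C_+\cap C_-=F$ and a point $x_0$ with the following property. Let $P_\pm$ be the metric projections onto $C_\pm$, and let*
$$U=P_-P_+\qquad\text{or}\qquad U=\tfrac12(P_++P_-).$$
*Then, for every sequence $\{t_n\}\subset[0,1]$, the iterates $x_{n+1}=(1-t_n)x_n+t_nUx_n$ satisfy $d_F(x_n)\ge1/8$ for all $n$.*

*Proof.* By translation, assume that $p=0\in F$. Starting from $\delta_1=1/2$, define positive numbers $T_k,\eta_k,\delta_{k+1}$ by
$$\exp(-\delta_k^2T_k/2)=2^{-k-4},\qquad\eta_k=\frac{2^{-k-3}}{T_k+1},\qquad\delta_{k+1}=\min\Big\{\frac{\delta_k}2,\frac{\eta_k^2}{32}\Big\}.$$
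Then $\sum_j\delta_j\le1$ and $\sum_{j>k}\delta_j\le\eta_k^2/16$.

**Step 1.** *Two convex sets in an auxiliary space.*

Let $W$ be a Hilbert space with orthonormal basis $\{e_i\}_{i\ge1}\cup\{g_k\}_{k\ge1}$. Divide the quarter circle from $e_i$ to $e_{i+1}$ into $4^i$ equal arcs. List all division points in order as $v_0=e_1,v_1,v_2,\dots$, and let $\theta_k$ be the angle between $v_{k-1}$ and $v_k$. Put
$$\rho_k=\prod_{j=1}^k\cos\theta_j,\qquad y_k=\rho_kv_k\qquad(k\ge0).$$
Then $1\ge\rho_k\ge1-\frac12\sum_j\theta_j^2=1-\pi^2/24>1/2$.

For $k\ge1$ write $v_k=(\cos\varphi) e_i+(\sin\varphi) e_{i+1}$ with $0<\varphi\le\pi/2$, and put $a_k=(\sin\varphi) e_i-(\cos\varphi) e_{i+1}$. The vectors $v_k,a_k,g_k$ are orthonormal, and
$$y_{k-1}=y_k+\ell_ka_k,\qquad \ell_k=\rho_{k-1}\sin\theta_k\in(0,1].$$
Moreover,
$$\langle a_k,v_l\rangle\le0\qquad(l\ge k).\tag{5.1}$$
Indeed, on the same quarter circle this product is $\sin(\varphi-\varphi')$ with $\varphi\le\varphi'\le\pi/2$. On later ones it is $-(\cos\varphi)\langle e_{i+1},v_l\rangle$.

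Define $q_k^\pm=\delta_ka_k\mp g_k$ and
$$K_\pm=\{x\in W:\ \|x\|\le2,\ \ \langle x,e_i\rangle\ge0\ \ \forall i,\ \ \langle x,q_k^\pm\rangle\le0\ \ \forall k\}.$$
These sets are convex and weakly compact, and they contain $0$. If $x\in K_+\cap K_-$, then $|\langle x,g_k\rangle|\le-\delta_k\langle x,a_k\rangle$ for every $k$. Each $e_i$ occurs among the $a_k$, so all $\langle x,e_i\rangle$ vanish. Then all $\langle x,g_k\rangle$ vanish as well. Thus $K_+\cap K_-=\{0\}$.

**Step 2.** *The space $W$ embeds isometrically in $H$ so that $W\cap L=\{0\}$ and*
$$|\langle u,v_k\rangle|,\ |\langle u,q_k^\pm\rangle|\le\eta_k^2/16\qquad(k\ge1,\ u\in F,\ \|u\|\le4).\tag{5.2}$$

Enumerate the basis of $W$ as $w_1,w_2,\dots$. Each of $v_k,q_k^\pm$ is a combination of at most three basis vectors, with coefficients in $[-1,1]$. Each basis vector occurs for only finitely many $k$. So there are numbers $\varepsilon_i>0$ such that (5.2) holds whenever $|\langle u,w_i\rangle|\le\varepsilon_i(1+\|u\|)$ for all $u\in F$ and all $i$.

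By Lemma 2.3(ii), there is an orthonormal family $\{f_{ij}\}_{i,j\ge1}$ in $H$ with
$$|\langle u,f_{ij}\rangle|\le\varepsilon_i4^{-j}(1+\|u\|)\qquad(u\in F).$$
Identify $w_i$ with $\sum_{j\ge1}2^{-j/2}f_{ij}$. These vectors are orthonormal and satisfy the required bounds.

Suppose that $v=\sum_i\beta_iw_i\in L$. Since $v$ is a finite linear combination of points of $F$, there is a constant $c_v$ such that
$$|\beta_i|2^{-j/2}=|\langle v,f_{ij}\rangle|\le c_v\varepsilon_i4^{-j}\qquad\text{for all }i,j.$$
Letting $j\to\infty$ gives $v=0$. This proves the claim.

Now put
$$C_\pm=F+K_\pm,\qquad x_0=y_0.$$
The sets $C_\pm$ are convex, and they are closed because $K_\pm$ are weakly compact. Suppose that $u+a=u'+a'$ with $u,u'\in F$, $a\in K_+$ and $a'\in K_-$. Then $a-a'\in W\cap L$, so $a=a'=0$. Hence $C_+\cap C_-=F$.

**Step 3.** *The mapping $U$ is almost linear on the triangle*
$$\Delta_k=\{y_k+sa_k+hg_k:\ 0\le s\le\ell_k,\ |h|\le\delta_ks\}.$$

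Let $z=y_k+sa_k+hg_k\in\Delta_k$, and note that $\|z\|\le2$. Let $Q_\pm$ be the orthogonal projection onto $(q_k^\pm)^\perp$. Then
$$Q_\pm z=y_k+s_\pm(a_k\pm\delta_kg_k)\in\Delta_k,\qquad s_\pm=\frac{s\pm\delta_kh}{1+\delta_k^2}\in[0,s].\tag{5.3}$$
Since $\langle z,q_k^\pm\rangle=\delta_ks\mp h\ge0$, we have $z-Q_\pm z=\lambda q_k^\pm$ with $0\le\lambda\le2$.

Fix a sign, and put $z'=Q_\pm z$ and $z''=z'\pm\sum_{j>k}\delta_jg_j$. We check that $z''\in K_\pm$. The point $y=y_k+s_\pm a_k$ lies on the segment $[y_k,y_{k-1}]$. So $\|y\|\le1$, $\|z''\|\le2$, and $\langle z'',e_i\rangle\ge0$ for all $i$. Furthermore,
$$\langle z'',q_j^\pm\rangle=\begin{cases}\delta_j\langle y,a_j\rangle,&j<k,\\0,&j=k,\\ \delta_j(\langle y,a_j\rangle-1),&j>k.\end{cases}$$
All these numbers are nonpositive, by (5.1) and $\|y\|\le1$. Hence $z''\in K_\pm\subset C_\pm$.

Let $v=P_\pm z$. Since $0\in C_\pm$, both $\|v\|$ and $\|v-z\|$ are at most $2$. Write $v=u+a$ with $u\in F$ and $a\in K_\pm$, so that $\|u\|\le4$. Then
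$$\|v-z'\|^2=\langle v-z,v-z''\rangle+\langle v-z,z''-z'\rangle+\lambda\langle q_k^\pm,u+a\rangle .$$
The first term is nonpositive because $z''\in C_\pm$. The second is at most $2\sum_{j>k}\delta_j\le\eta_k^2/8$. The third is at most $\eta_k^2/8$, by (5.2) and $\langle q_k^\pm,a\rangle\le0$. Therefore $\|P_\pm z-Q_\pm z\|\le\eta_k/2$ on $\Delta_k$.

Let $U_k$ be $Q_-Q_+$ or $\frac12(Q_++Q_-)$, according to the choice of $U$. By (5.3), $U_k$ maps $\Delta_k$ into itself. The coordinate $s$ of $U_kz$ is at most $s/(1+\delta_k^2)\le(1-\delta_k^2/2)s$. Since $P_-$ is nonexpansive and $Q_+z\in\Delta_k$, in both cases
$$\|Uz-U_kz\|\le\eta_k\qquad(z\in\Delta_k).\tag{5.4}$$

**Step 4.** *The orbit stays within distance $1/4$ of $\bigcup_k\Delta_k$.*

Put $n_0=0$, and let $n_k$ be the first index with $\sum_{n_{k-1}\le n<n_k}t_n\ge T_k$. If there is none, put $n_k=\infty$, and let the $k$-th stage be the last. During the $k$-th stage, compare $x_n$ with the sequence
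$$z_{n_{k-1}}^k=y_{k-1},\qquad z_{n+1}^k=(1-t_n)z_n^k+t_nU_kz_n^k,$$
which stays in $\Delta_k$. By (5.4) and the nonexpansiveness of $U$,
$$\|x_{n+1}-z_{n+1}^k\|\le\|x_n-z_n^k\|+t_n\eta_k .$$
So the error grows by at most $(T_k+1)\eta_k=2^{-k-3}$ during this stage.

If $n_k<\infty$, the coordinate $s$ of $z^k_{n_k}$ is at most $\exp(-\delta_k^2T_k/2)=2^{-k-4}$. Hence $\|z^k_{n_k}-y_k\|\le2^{-k-3}$, and restarting the comparison sequence at $y_k$ adds at most this amount. The total error never exceeds $\sum_{k\ge1}2^{-k-2}=1/4$.

Finally, let $z\in\Delta_k$ and $u\in F$. If $\|u\|>4$, then $\|z-u\|\ge2$. Otherwise, (5.2) gives
$$\|z-u\|\ge\langle z-u,v_k\rangle\ge\rho_k-\eta_k^2/16\ge3/8 .$$
Thus $d_F(x_n)\ge3/8-1/4=1/8$. ∎

**Theorem 5.2.** *For a nonempty closed convex set $F\subset H$, the following are equivalent. In (ii)–(vi), the starting point is arbitrary.*

(i) *$\operatorname{codim}F<\infty$.*

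(ii) *For all closed convex sets $C_1,C_2$ with $C_1\cap C_2=F$, the alternating projections converge strongly.*

(iii) *For all closed convex sets $C_1,\dots,C_m$ with intersection $F$, every sequence $x_{n+1}=P_{C_{i(n)}}x_n$ that uses each index infinitely often converges strongly.*

(iv) *For every convex $f$ with 1-Lipschitz gradient and $\arg\min f=F$, the iterates $x_{n+1}=x_n-\nabla f(x_n)$ converge strongly.*

(v) *For every such $f$, the solutions of $\dot x=-\nabla f(x)$ converge strongly.*

(vi) *For every proper lower semicontinuous convex $g$ with $\arg\min g=F$, the iterates of $\operatorname{prox}_g$ converge strongly.*

*Proof.* The orbits in (ii), (iv), (v) and (vi) converge weakly to a point of $F$, and their distance from each point of $F$ is nonincreasing [6, 10]. Under (i), Theorem 3.1(iii) turns weak convergence into strong convergence. For the flow, apply it along any sequence of times increasing to infinity.

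To deduce (iii) from (i), we use a standard cluster point argument. By (2.3), the distance from $x_n$ to each point of $F$ is nonincreasing, and $x_{n+1}-x_n\to0$. Theorem 3.1 gives a strong cluster point $\hat x$. Suppose that $\hat x\notin F$, and let $r>0$ be the least distance from $\hat x$ to a set $C_i$ not containing it. Choose $n$ such that $\|x_n-\hat x\|<r/2$ and all steps from $n$ on are shorter than $r/2$. Projections onto sets containing $\hat x$ do not increase the distance to $\hat x$. So the first subsequent projection onto a set not containing $\hat x$ moves the point by more than $r/2$, a contradiction. Hence $\hat x\in F$, and therefore $x_n\to\hat x$.

Now let $\operatorname{codim}F=\infty$, and take $C_\pm$ and $x_0$ from Theorem 5.1. The choice $U=P_-P_+$, $t_n=1$ shows that (ii) and (iii) fail. Next put
$$f=\tfrac14\big(d_{C_+}^2+d_{C_-}^2\big),\qquad U=\tfrac12(P_++P_-).$$
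Then $\arg\min f=F$, and $\nabla f=I-U$ is 1-Lipschitz. Taking $t_n=1$ shows that (iv) fails. Taking $t_n\equiv t\to0$ gives the Euler approximations of the flow. So the flow also stays at distance at least $1/8$ from $F$, and (v) fails.

Finally, an average of proximal mappings is a proximal mapping [20]. Thus $U=\operatorname{prox}_g$ for some $g$ with $\arg\min g=F(U)=F$, and (vi) fails. ∎

**Corollary 5.1.** *Let $F\subset H$ be nonempty, closed and convex. The iterates of every nonexpansive mapping $T:H\to H$ with $F(T)=F$ converge strongly from every starting point if and only if $\operatorname{aff}F=H$.*

*Proof.* Sufficiency is Theorem 3.1(ii). If $\operatorname{codim}F=\infty$, take $T=\frac12(P_++P_-)$. If $0<\operatorname{codim}F<\infty$, choose a unit vector $e\perp L$ and put $Tx=P_Fx-\langle x-p,e\rangle e$. The point $P_Fx$ lies in $p+e^\perp$ and depends only on the component of $x$ in $e^\perp$. Hence $T$ is nonexpansive and $F(T)=F$. It interchanges $p+e$ and $p-e$. ∎

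## 6. Examples

**Example 6.1.** Let $E=L^q[0,1]$ with $1<q\le2$, and consider
$$F_0=\{x\ge0\},\qquad F_1=\Big\{x\ge0:\int_0^1x=1\Big\},\qquad F_\infty=\{0\le x\le1\}.$$
Each has empty interior relative to its closed affine hull, so the interior conditions of Section 1 apply to none of them.

The decomposition $v=v^+-v^-$ shows that $\operatorname{codim}F_0=0$ and $\operatorname{codim}F_1=1$. For $F_\infty$, the space $L=L^\infty[0,1]$ is not closed, so its codimension is infinite by Lemma 2.3. By Corollary 4.1, the solution set $F_0$ forces strong convergence of (1.2) for all parameters (2.4). The set $F_1$ does so exactly when $\sum\alpha_n=\infty$, and $F_\infty$ never does.

**Example 6.2.** In $\ell^2$, the cone $\ell^2_+$ has codimension $0$. The sequence $x_n=-\sum_{i>n}e_i/i$ is Fejér monotone with respect to it, but $\sum\|x_{n+1}-x_n\|=\infty$. So Theorem 3.1(ii) cannot be obtained from a length estimate.

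The cone of nonnegative nonincreasing sequences in $\ell^2$ also has dense span. That span omits $((-1)^i/i)_{i\ge1}$, which has unbounded variation, so the codimension is infinite. By Theorem 5.2, this cone is the intersection of two closed convex sets whose alternating projections fail to converge in norm, whereas $\ell^2_+$ is not.

## 7. Conclusions

Whether a solution set forces strong convergence of (1.2) depends only on whether its algebraic codimension is zero, positive and finite, or infinite. In the middle case, the exact condition on the weights is $\sum\alpha_n=\infty$. In Hilbert spaces, the same invariant decides the question for projection, gradient and proximal methods.

The mappings of Theorem 4.1 are continuous, but we have not shown that they are relatively nonexpansive. It remains open whether, in every space $E$ considered here, every closed convex set of infinite codimension admits a counterexample made of two generalized projections.
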